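\documentclass{article}
\usepackage{geometry}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\PD}{\mathrm{Pdim}}
\newcommand{\VD}{\mathrm{Vdim}}
\newcommand{\ND}{\mathrm{Ndim}}
\newcommand{\R}{\mathbb{R}}

\title{Exact Duality Bounds for the Pseudo-Dimension\\ and the Fat-Shattering Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We prove that the largest dual pseudo-dimension of a $\{0,\dots,k\}$-valued class of pseudo-dimension $d$ is exactly $k(2^{d+1}-3)+2$, for all $k,d\ge1$. This closes the gap between the bounds $k2^d$ and $k(2^{d+1}-1)$ of Kleer and Simon. For $[0,1]$-valued classes and any two scales $\gamma$ and $\delta$, we determine exactly how large the dual fat-shattering dimension at scale $\gamma$ can be when the primal dimension at scale $\delta$ is given. For $\delta=\gamma$ it can be infinite. We then prescribe the primal dimension at all scales at once. The largest dual dimension is now given by a knapsack problem. The formula is exact if the primal dimension is measured with a uniform threshold, and asymptotically exact for the usual fat-shattering dimension.
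\end{abstract}

\section{Introduction}\label{sec:intro}

The pseudo-dimension \cite{Pollard} and the fat-shattering dimension \cite{KearnsSchapire} are the standard substitutes for the VC-dimension when the functions to be learned take more than two values. A function class can be written as a matrix $A$, with one row per function and one column per point. Each dimension then has a \emph{dual}, marked by a star, which is the same dimension evaluated on $A^\top$. Dual dimensions control, for instance, the size of the sample compression schemes in \cite{MY,HKS}.

For binary classes the situation is fully understood. If the VC-dimension is $d$, then its dual is at most $2^{d+1}-1$ by a result of Assouad \cite{Assouad}, and this value is attained. Let $F(k,d)$ be the largest dual pseudo-dimension of a $\{0,\dots,k\}$-valued matrix of pseudo-dimension $d$. Kleer and Simon \cite{KS} proved that $F(k,1)=k+2$, and for $d\ge2$ they proved the first inequality in
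\begin{equation}\label{eq:old}
k\cdot 2^d\ \le\ F(k,d)\ \le\ k\cdot(2^{d+1}-1).
\end{equation}
Their lower bound is optimal under the extra assumption that the dual Vapnik-dimension is a power of two. Without that assumption, the two sides of \eqref{eq:old} differ by a factor that tends to $2$.

Our first result (Theorem~\ref{th:pdim}) improves both sides and makes them meet:
\begin{equation}
F(k,d)=k\cdot(2^{d+1}-3)+2\qquad\text{for all }k,d\ge1 .
\end{equation}
The second result (Theorem~\ref{th:two}) is the analogue for $[0,1]$-valued matrices. If the fat-shattering dimension at scale $\delta$ is $d\ge1$, then the largest possible dual dimension at scale $\gamma\in(\delta,1/2)$ is
\begin{equation}
\left\lceil\frac{1-2\gamma}{2(\gamma-\delta)}\right\rceil\cdot(2^{d+1}-3)+2 .
\end{equation}
The lower bounds of \cite{KS} concern the case $\delta=0$, which they settle up to a constant factor.

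One often knows the fat-shattering dimension of a class at every scale, and several scales together can give a better bound than any one of them. Theorems~\ref{th:all} and~\ref{th:allP} deal with this situation, for an arbitrary dependence on the scale. As an example, if the dimension at scale $\delta$ is at most $\delta^{-\alpha}$ for all $\delta$, then the worst-case dual dimension at scale $\gamma$ has order $\gamma^{-\alpha-1}2^{\gamma^{-\alpha}}$.

\begin{remark}
It was pointed out in \cite{KS} that Assouad's inequality does not carry over to the fat-shattering dimension in the form stated in \cite{HKS}. Theorem~\ref{th:two} shows that no factor depending on the scale can repair it. At any given scale below $1/2$, the primal dimension can be $1$ while the dual dimension is infinite.
\end{remark}

\noindent\textit{Outline.}
Section~\ref{sec:def} fixes the notation, and Section~\ref{sec:known} collects the earlier bounds. The new results are stated in Section~\ref{sec:results} and proved in Section~\ref{sec:proofs}. Appendix~\ref{app:nat} gives an exact bound for unordered labels.

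\section{Preliminaries}\label{sec:def}

We largely use the notation of \cite{KS}. Write $[k]=\{1,\dots,k\}$ and $[k]_0=\{0,\dots,k\}$. A \emph{matrix} is a map $A:X\times Y\to Z\subseteq\R$, where the nonempty sets $X$ of rows and $Y$ of columns may be infinite. The $2^n\times n$ matrix whose rows are the vectors in $\{0,1\}^n$ is called $B_n$.

\begin{definition}[Shattering and dimensions]\label{def:shatter}
Let $\delta\ge0$, let $J\subseteq Y$ be finite, and let $s:J\to\R$ be a choice of \emph{thresholds}. A row $x$ \emph{realizes} a pattern $b\in\{0,1\}^J$ if, for all $y\in J$,
\[
A(x,y)\ge s(y)+\delta\ \text{ when } b(y)=1,\qquad A(x,y)< s(y)-\delta\ \text{ when } b(y)=0 .
\]
The set $J$ is \emph{$P_\delta$-shattered} if, for some $s$, every pattern is realized. It is \emph{$V_\delta$-shattered} if this happens for a constant $s$. The suprema of the sizes of such sets are denoted by $P_\delta(A)$ and $V_\delta(A)$. We put $P^*_\delta(A)=P_\delta(A^\top)$ and $V^*_\delta(A)=V_\delta(A^\top)$.
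\end{definition}

For $\delta>0$, the number $P_\delta$ is the fat-shattering dimension and $V_\delta$ is its uniform version. The case $\delta=0$ gives the pseudo-dimension $\PD=P_0$ and the Vapnik-dimension $\VD=V_0$. Clearly $V_\delta\le P_\delta$. For fixed thresholds, a row realizes at most one pattern.

It will be convenient to invert the dependence on the scale.

\begin{definition}[Widths]
For $n\ge1$ and $A:X\times Y\to[0,1]$, let
\[
p_n(A)=\sup\{\delta\ge0: P_\delta(A)\ge n\},\qquad v_n(A)=\sup\{\delta\ge0: V_\delta(A)\ge n\},
\]
with $\sup\emptyset=0$, and let $p_n^*(A)=p_n(A^\top)$. A \emph{profile} is a non-increasing sequence $w=(w_n)_{n\ge1}$ in $[0,1/2]$.
\end{definition}

Both $p(A)=(p_n(A))_n$ and $v(A)=(v_n(A))_n$ are profiles, and $v_n(A)\le p_n(A)$. A finite set that is shattered at scale $\delta$ is shattered at all smaller scales. It is also shattered at scale $\delta+\varepsilon$ for small $\varepsilon>0$: lower every threshold by $\varepsilon$ and use the slack in the finitely many strict inequalities. Hence, for all $\delta\ge0$,
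\begin{equation}\label{eq:invert}
P_\delta(A)\ge n\iff\delta<p_n(A),\qquad\quad V_\delta(A)\ge n\iff\delta<v_n(A).
\end{equation}
Prescribing a profile is therefore the same as prescribing the corresponding dimension at every scale. Throughout the paper,
\[
c_n=2^n-3\qquad(n\ge2).
\]

\section{Known relations}\label{sec:known}

The results in this section are quoted for comparison, and our proofs do not depend on them. Statements from \cite{KS} are cited from its arXiv version.

\subsection{Upper bounds}

Assouad's argument applies to uniform thresholds and gives $V^*_\delta(A)\le2^{V_\delta(A)+1}-1$. The binary matrix $B_{2^{d+1}-1}^\top$ shows that this is sharp; see, e.g., \cite{CCHMY} for the sharpness of Assouad's bound. Non-uniform thresholds can be made uniform by the pigeonhole arguments of Ben-David et al.\ \cite{BCHL} and Alon et al.\ \cite{ABCH}. The combination is recorded as folklore in \cite[Theorem 3.7 and Corollary 3.8]{KS}.

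\begin{theorem}[Folklore]\label{th:folk}
If $A$ is $[k]_0$-valued, then $\PD^*(A)\le k(2^{\VD(A)+1}-1)$. If $A$ is $[0,1]$-valued and $0<\gamma\le1/2$, then $P^*_\gamma(A)\le(\lceil1/\gamma\rceil-1)(2^{V_{\gamma/2}(A)+1}-1)$.
\end{theorem}

Aiyer et al.\ \cite{AMMSW} note that the same reasoning works with an arbitrarily small loss in the scale, so that $P^*_{\delta+\varepsilon}(A)$ is finite whenever $P_\delta(A)$ is. Quantitatively, it yields $P^*_{\delta+\varepsilon}(A)=O(2^{P_\delta(A)}/\varepsilon)$. For dimension one a sharper bound is known.

\begin{theorem}[{\cite[Theorem 4.1]{KS}}]\label{th:KSub}
If $A$ is $[k]_0$-valued and $\VD(A)=1$, then $\PD^*(A)\le k+2$.
\end{theorem}

\subsection{Lower bounds}

\begin{theorem}[{\cite[Theorems 4.2 and 4.5]{KS}}]\label{th:KSlb}
Let $G(k,1)=k+2$, and let $G(k,d)=k2^d$ for $d\ge2$.
\begin{enumerate}
\item For all $k,d\ge1$, some $[k]_0$-valued $A$ has $\PD(A)=d$ and $\PD^*(A)=G(k,d)$.
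\item For all $d\ge1$, some $[0,1]$-valued $A$ has $\PD(A)=d$ and $P^*_\gamma(A)\ge G(k,d)$ whenever $k\ge2$ and $\gamma<1/(2k)$.\footnote{In \cite{KS} this is stated at $\gamma=1/(2k)$. That endpoint requires both inequalities in Definition~\ref{def:shatter} to be non-strict. The widths $p_n$, $v_n$ and $p_n^*$ are the same under either convention.}
\end{enumerate}
\end{theorem}

\section{Our results}\label{sec:results}

We begin with the pseudo-dimension. The following theorem contains Assouad's bound ($k=1$) and Theorem~\ref{th:KSub} ($d=1$) as its two boundary cases.

\begin{theorem}\label{th:pdim}
Let $k,d\ge1$.
\begin{enumerate}
\item Every $A:X\times Y\to[k]_0$ with $\VD(A)\le d$ satisfies $\PD^*(A)\le k(2^{d+1}-3)+2$.
\item Equality holds for some $A:X\times Y\to[k]_0$ with $\VD(A)=\PD(A)=d$.
\end{enumerate}
\end{theorem}

This inequality and its transpose are the only constraints on the two dimensions.

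\begin{corollary}\label{cor:pairs}
Let $k,d,d^*\ge1$. A $[k]_0$-valued matrix with $\PD(A)=d$ and $\PD^*(A)=d^*$ exists if and only if $d^*\le k(2^{d+1}-3)+2$ and $d\le k(2^{d^*+1}-3)+2$.
\end{corollary}

Next comes the fat-shattering dimension, with the primal dimension given at one scale. For $[0,1]$-valued matrices all dimensions vanish at scales $1/2$ and above, so only smaller scales matter.

\begin{theorem}\label{th:two}
Let $d\ge1$ and $0\le\delta<1/2$.
\begin{enumerate}
\item Every $A:X\times Y\to[0,1]$ with $V_\delta(A)\le d$ satisfies
\begin{equation}\label{eq:two}
P^*_\gamma(A)\le\left\lceil\frac{1-2\gamma}{2(\gamma-\delta)}\right\rceil(2^{d+1}-3)+2\qquad\text{for all }\gamma\in(\delta,1/2).
\end{equation}
\item There is a matrix $A:X\times Y\to[0,1]$ with $V_\delta(A)=P_\delta(A)=d$ for which \eqref{eq:two} is an equality for all $\gamma\in(\delta,1/2)$, and for which $P^*_\gamma(A)=\infty$ for all $\gamma\le\delta$.
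\end{enumerate}
\end{theorem}

We now use all primal scales together. In what follows, a \emph{tuple} is a finite sequence $(n_1,\dots,n_r)$ of integers $n_i\ge2$. Repetitions are allowed, and so is $r=0$. For a profile $w$ and an integer $D\ge3$, define
\begin{equation}\label{eq:T}
T_D(w)=\min\left\{\frac{w_1+w_{n_1}+\dots+w_{n_r}}{r+1}\ :\ \sum_{i=1}^r c_{n_i}\le D-3\right\}.
\end{equation}
The next theorem says that each dual width is at most an average of primal widths, and that no better bound in terms of $v(A)$ exists.

\begin{theorem}\label{th:all}
The following hold for $[0,1]$-valued matrices.
\begin{enumerate}
\item For every $A$ and every $D\ge3$, we have $p^*_D(A)\le T_D(v(A))\le T_D(p(A))$.
\item For every profile $w$ there is a matrix $A$ with $v(A)=w$ and $p^*_D(A)=T_D(w)$ for all $D\ge3$.
\end{enumerate}
\end{theorem}

To express this in terms of dimensions, let $0\le\gamma<w_1$ and consider the knapsack problem
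\begin{equation}\label{eq:K}
K_\gamma(w)=\min\left\{\sum_{i=1}^r c_{n_i}\ :\ \sum_{i=1}^r(\gamma-w_{n_i})\ge w_1-\gamma\right\},
\end{equation}
where $\min\emptyset=\infty$. The empty tuple is infeasible, so $K_\gamma(w)\ge1$. A tuple is feasible exactly when its average in \eqref{eq:T} is at most $\gamma$. Thus, for $D\ge3$,
\begin{equation}\label{eq:TK}
\gamma<T_D(w)\iff D\le K_\gamma(w)+2 .
\end{equation}
By \eqref{eq:invert} and Theorem~\ref{th:all}, the maximum of $P^*_\gamma(A)$ over all $A$ with $v(A)=w$ is therefore exactly $K_\gamma(w)+2$. If $p(A)$ is prescribed instead, the same formula is asymptotically exact.

\begin{theorem}\label{th:allP}
For every profile $w$ there is a matrix $A:X\times Y\to[0,1]$ with $p(A)=w$ such that, for all $0\le\gamma<w_1$,
\[
\lambda K_\gamma(w)+2\le P^*_\gamma(A)\le K_\gamma(w)+2,\qquad\text{where }\ \lambda=\max\Big\{\tfrac35,\ 1-\tfrac32\cdot2^{-(P_\gamma(A)+1)/2}\Big\}.
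\]
The upper bound holds for every $[0,1]$-valued matrix with $p_n(A)\le w_n$ for all $n$.
\end{theorem}

We do not determine the exact maximum in this last setting. Remark~\ref{rem:notexact} shows that it can be smaller than $K_\gamma(w)+2$. For polynomial growth, Theorem~\ref{th:allP} gives the following.

\begin{corollary}\label{cor:poly}
Fix $\alpha>0$. Among the $[0,1]$-valued matrices with $P_\delta(A)\le\delta^{-\alpha}$ for all $\delta>0$, the maximum of $P^*_\gamma(A)$ is $\Theta\big(\gamma^{-\alpha-1}2^{\gamma^{-\alpha}}\big)$ as $\gamma\to0$. A single matrix attains this order for all small $\gamma$.
\end{corollary}

Under the same hypothesis, Theorem~\ref{th:folk} gives a bound with exponent $2^\alpha\gamma^{-\alpha}$ in place of $\gamma^{-\alpha}$.

\section{Proofs}\label{sec:proofs}

Section~\ref{sec:ub} proves the upper bounds. Section~\ref{sec:tools} prepares the constructions, which are carried out in Sections~\ref{sec:lb1} and~\ref{sec:lb2}. We build on three ideas from \cite{KS}. Their proof of Theorem~\ref{th:KSub} already takes the two constant patterns from the lowest and highest rows. Our interval matrices generalize their block matrices, and our gluing operation is a variant of their merge. The main new ingredient is Lemma~\ref{lem:window}, which replaces their balance conditions and applies to all scales at once.

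\subsection{Proofs of the upper bounds}\label{sec:ub}

A \emph{dual witness} of size $D$ at scale $\gamma$ consists of rows $x_1,\dots,x_D$ that are $P_\gamma$-shattered by $A^\top$, numbered so that their thresholds satisfy $t_1\le\dots\le t_D$.

\begin{lemma}\label{lem:gap}
Fix a dual witness of size $D\ge2$ at scale $\gamma\ge0$. Let $\delta\ge0$ and $n\ge2$.
\begin{enumerate}
\item[(a)] Let $\varphi:\{0,1\}^n\to[D]$ be injective and let $s_1,\dots,s_n\in\R$. Suppose that, for all $b$ and $j$,
\[
b_j=1\ \Rightarrow\ t_{\varphi(b)}\ge s_j-(\gamma-\delta),\qquad b_j=0\ \Rightarrow\ t_{\varphi(b)}\le s_j+(\gamma-\delta).
\]
Then some $n$ columns of $A$ are $P_\delta$-shattered with thresholds $s_1,\dots,s_n$.
\item[(b)] If $V_\delta(A)<n$, then $t_{i+c_n}-t_i>2(\gamma-\delta)$ whenever $2\le i\le D-1-c_n$.
\item[(c)] If $A$ is $[0,1]$-valued, then $t_D-t_1<2(v_1(A)-\gamma)\le1-2\gamma$.
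\end{enumerate}
\end{lemma}

\begin{proof}
(a) The witness is shattered, so for each $j\in[n]$ there is a column $y_j$ such that, for all $b$,
\[
A(x_{\varphi(b)},y_j)\ge t_{\varphi(b)}+\gamma\ \text{ if }b_j=1,\qquad A(x_{\varphi(b)},y_j)<t_{\varphi(b)}-\gamma\ \text{ if }b_j=0 .
\]
These columns realize different patterns on the witness, so they are distinct. By hypothesis, the first bound is at least $s_j+\delta$ and the second is at most $s_j-\delta$. Hence $x_{\varphi(b)}$ realizes $b$.

(b) Suppose that $t_{i+c_n}-t_i\le2(\gamma-\delta)$, and let $s=(t_i+t_{i+c_n})/2$. The $2^n-2$ thresholds $t_i,\dots,t_{i+c_n}$ are within $\gamma-\delta$ of $s$. Let $\varphi$ map the non-constant patterns onto $\{i,\dots,i+c_n\}$, the all-zeros pattern to $1$, and the all-ones pattern to $D$. Since $t_1\le t_i$ and $t_D\ge t_i$, part (a) applies with $s_1=\dots=s_n=s$. This gives $V_\delta(A)\ge n$, a contradiction.

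(c) Some column $y$ has $A(x_1,y)<t_1-\gamma$ and $A(x_D,y)\ge t_D+\gamma$. So $\{y\}$ is shattered at scale $\gamma+(t_D-t_1)/2$. By \eqref{eq:invert}, this number is less than $v_1(A)\le1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:pdim}(1)]
Put $c=c_{d+1}$, and suppose there is a dual witness of size $D=kc+3$ at scale $0$. Its thresholds lie in $(0,k]$. The entries of $A$ are integers, so we may round the thresholds up and assume that they lie in $[k]$. Lemma~\ref{lem:gap}(b) with $\delta=0$ now gives $t_{i+c}\ge t_i+1$ for $i=2,2+c,\dots,2+(k-1)c$. Hence $t_{D-1}-t_2\ge k$, which is impossible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:two}(1)]
Put $c=c_{d+1}$ and let $m$ be the ceiling in \eqref{eq:two}. For a dual witness of size $D=mc+3$ at scale $\gamma$, applying Lemma~\ref{lem:gap}(b) $m$ times gives $t_{D-1}-t_2>2m(\gamma-\delta)\ge1-2\gamma$. This contradicts Lemma~\ref{lem:gap}(c).
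\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:all}(1)]
Write $v_n=v_n(A)$. We may assume $p_D^*(A)>0$. Take $0\le\gamma<p^*_D(A)$, a dual witness of size $D$ at scale $\gamma$, and a tuple with $\sum_ic_{n_i}\le D-3$. Starting at index $2$, advance successively by $c_{n_1},\dots,c_{n_r}$. The last index reached is at most $D-1$. By \eqref{eq:invert}, Lemma~\ref{lem:gap}(b) applies to the $i$th step with $\delta=v_{n_i}$. Together with Lemma~\ref{lem:gap}(c), this yields
\[
\sum_{i=1}^r2(\gamma-v_{n_i})\le t_D-t_1<2(v_1-\gamma).
\]
Thus $(r+1)\gamma<v_1+\sum_iv_{n_i}$, which proves the first inequality. The second holds because $T_D$ is non-decreasing in each entry of the profile.
\end{proof}

\subsection{Tools for the lower bound constructions}\label{sec:tools}

\begin{definition}[Interval matrices]
Let $g>0$ and $\ell_1\le\dots\le\ell_D$. The \emph{interval matrix} with \emph{levels} $\ell_i$ and \emph{height} $g$ is
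\[
M:[D]\times\{0,1\}^D\to\R,\qquad M(i,y)=\ell_i+g\,y_i .
\]
The rows $2,\dots,D-1$ are called \emph{inner}. For an integer $c\ge1$ and a real $L$, the levels are \emph{$(c,L)$-spread} if $\ell_{i+c}-\ell_i\ge L$ whenever $2\le i\le D-1-c$.
\end{definition}

If the levels are $(c,L)$-spread, then any $c+1$ inner rows include two whose levels differ by at least $L$. Also, the thresholds $\ell_i+g/2$ show that
\begin{equation}\label{eq:dualM}
P^*_\gamma(M)=D\qquad\text{for }0\le\gamma<g/2 .
\end{equation}
To handle non-uniform thresholds we need a slightly smaller version of $c_n$, namely
\[
c'_2=1,\qquad c'_n=2^n-2^{\lfloor n/2\rfloor}-2^{\lceil n/2\rceil-1}-1\quad(n\ge3).
\]

\begin{lemma}\label{lem:window}
Let $M$ be an interval matrix of height $g$. Let $n\ge2$, $\delta\ge0$ and $L=g-2\delta$.
\begin{enumerate}
\item[(a)] If the levels are $(c_n,L)$-spread, then $V_\delta(M)<n$.
\item[(b)] If the levels are $(c_n,L)$-spread and any two of them are equal or differ by at least $L$, then $P_\delta(M)<n$.
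\item[(c)] If the levels are $(c'_n,L)$-spread, then $P_\delta(M)<n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $n$ columns are $P_\delta$-shattered, numbered so that their thresholds satisfy $s_1\le\dots\le s_n$. For each pattern $b$, pick a row $\varphi(b)$ that realizes it. The map $\varphi$ is injective. Row $i$ only takes the values $\ell_i$ and $\ell_i+g$, so
\begin{equation}\label{eq:adm}
b_j=1\ \Rightarrow\ \ell_{\varphi(b)}\ge s_j+\delta-g,\qquad\quad b_j=0\ \Rightarrow\ \ell_{\varphi(b)}<s_j-\delta .
\end{equation}
From now on we only use that $\varphi$ is an injection satisfying \eqref{eq:adm}. We call $\ell_{\varphi(b)}$ the level of $b$.

\medskip\noindent\textbf{Claim 1:} We may assume that every non-constant pattern is mapped to an inner row.

Let $b$ be the pattern with the smallest value of $\varphi$, and exchange its row with that of the all-zeros pattern. The all-zeros pattern is subject to upper bounds only, and its level does not increase. The level of $b$ does not decrease, so its lower bounds still hold. Its new level satisfies all $n$ upper bounds, since it was the level of the all-zeros pattern. So \eqref{eq:adm} is preserved. Symmetrically, we can give the all-ones pattern the largest value of $\varphi$, and this exchange does not move the all-zeros pattern. The claim follows.

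\medskip
Define the \emph{windows} $W_j=\{z\in\R: s_j+\delta-g\le z<s_j-\delta\}$. Two points of the same window differ by less than $L$.

\medskip\noindent\textbf{Claim 2:} If $b$ has a $0$ in a position $\le j$ and a $1$ in a position $\ge j$, then the level of $b$ lies in $W_j$.

This follows from \eqref{eq:adm}, because the thresholds are sorted.

\medskip\noindent\textbf{Claim 3:} Let $z$ be the level of $(0,\dots,0,1)$. The level of every non-constant pattern differs from $z$ by less than $L$.

By Claim 2, $z\in W_1\cap W_n$. Hence $W_1\cup W_n=[s_1+\delta-g,\,s_n-\delta)$. By \eqref{eq:adm}, this interval contains the level of every non-constant pattern. Each such level thus shares a window with $z$.

\medskip
We can now derive a contradiction in each case. In (a) we may take all thresholds equal. Then the windows coincide, and the levels of the $c_n+1$ non-constant patterns lie in one window. In (b), Claim 3 shows that these $c_n+1$ levels all equal $z$ and that $L>0$. In both cases the rows are inner by Claim 1, so the levels are not $(c_n,L)$-spread.

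In (c) with $n=2$, the patterns $01$ and $10$ occupy two inner rows whose levels differ by less than $L$, by Claim 3. So the levels are not $(1,L)$-spread. For $n\ge3$, take $j=\lceil n/2\rceil$. The hypothesis of Claim 2 fails only for the $2^{n-j}$ patterns with $b_1=\dots=b_j=1$ and the $2^{j-1}$ patterns with $b_j=\dots=b_n=0$. The other $c'_n+1$ patterns are non-constant and have their levels in $W_j$. So the levels are not $(c'_n,L)$-spread.
\end{proof}

We also need to combine many matrices into one. The merge of \cite{KS} pads with zeros. This adds a new row to each matrix, which can raise its dimension. We pad with copies of an existing row instead.

\begin{definition}[Gluing]
Let $A_\mu:X_\mu\times Y_\mu\to[0,1]$ be a nonempty family of matrices, and fix a row $o_\mu\in X_\mu$ for each $\mu$. The \emph{glued matrix} $A$ has row set $\bigsqcup_\mu X_\mu$ and column set $\bigsqcup_\mu Y_\mu$. For $y\in Y_\mu$, its entries are
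\[
A(x,y)=\begin{cases}A_\mu(x,y)&\text{if }x\in X_\mu,\\ A_\mu(o_\mu,y)&\text{otherwise.}\end{cases}
\]
\end{definition}

\begin{lemma}\label{lem:glue}
For every $\delta\ge0$, the glued matrix satisfies
\[
P_\delta(A)=\sup_\mu P_\delta(A_\mu),\qquad V_\delta(A)=\sup_\mu V_\delta(A_\mu),\qquad P^*_\delta(A)\ge\sup_\mu P^*_\delta(A_\mu).
\]
\end{lemma}

\begin{proof}
Each $A_\mu$ is a submatrix of $A$, which gives ``$\ge$'' in all three statements. Suppose a shattered set contains $y\in Y_\mu$ and $y'\in Y_\nu$ with $\mu\ne\nu$. Column $y$ is constant outside $X_\mu$, so one of the two bits at $y$ can only be realized by rows of $X_\mu$. Likewise, one of the two bits at $y'$ can only be realized by rows of $X_\nu$. No row realizes both, a contradiction. Hence every shattered set lies in a single $Y_\mu$. On $Y_\mu$, each row of $A$ agrees with a row of $A_\mu$, so $A_\mu$ shatters the set with the same thresholds.
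\end{proof}

\subsection{Proofs of Theorems~\ref{th:pdim} and~\ref{th:two}}\label{sec:lb1}

Only the second parts remain. Both come from the same matrix.

\begin{lemma}\label{lem:stair}
Let $m,d\ge1$, $\delta\ge0$, $g>2\delta$ and $L=g-2\delta$. There is an interval matrix $M$ of height $g$, with $mc_{d+1}+2$ rows and levels in $\{0,L,\dots,(m-1)L\}$, such that $V_\delta(M)=P_\delta(M)=d$.
\end{lemma}

\begin{proof}
Give each of the levels $0,L,\dots,(m-1)L$ to exactly $c_{d+1}$ inner rows. Give level $0$ to the first row and level $(m-1)L$ to the last. Lemma~\ref{lem:window}(b) with $n=d+1$ shows that $P_\delta(M)\le d$. At least $c_{d+1}+1\ge2^d$ rows have level $0$, so $M$ contains $gB_d$ as a submatrix. The uniform threshold $g/2$ then gives $V_\delta(M)\ge d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:pdim}(2)]
Apply Lemma~\ref{lem:stair} with $m=k$, $g=1$ and $\delta=0$. The entries lie in $[k]_0$, and $\PD^*(M)=kc_{d+1}+2$ by \eqref{eq:dualM}.
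\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pairs}]
Necessity follows from Theorem~\ref{th:pdim}(1), applied to $A$ and to $A^\top$. For sufficiency we may assume $d\le d^*$, by transposition. Take the finite matrix just constructed, and fix a $2^d\times d$ submatrix of pseudo-dimension $d$. Delete the other rows and columns one at a time. The pseudo-dimension stays equal to $d$. The dual pseudo-dimension starts at $kc_{d+1}+2\ge d^*$ and ends at a value at most $\log_2d\le d^*$.

It remains to see that each deletion lowers the dual pseudo-dimension by at most one. This is clear for a row. For a column, drop one row from a largest dual witness. Every pattern on the remaining rows is realized by at least two columns, and one of them survives.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:two}(2)]
Fix $\gamma\in(\delta,1/2)$ and let $m$ be the ceiling in \eqref{eq:two}. Then $(m-1)(2\gamma-2\delta)+2\gamma<1$, so there is $g>2\gamma$ with $(m-1)(g-2\delta)+g\le1$. Lemma~\ref{lem:stair} and \eqref{eq:dualM} give a $[0,1]$-valued matrix $M_\gamma$ with $V_\delta(M_\gamma)=P_\delta(M_\gamma)=d$ and $P^*_\gamma(M_\gamma)=mc_{d+1}+2$.

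Let $A$ be obtained by gluing the matrices $M_\gamma$ for all $\gamma\in(\delta,1/2)$. By Lemma~\ref{lem:glue}, $V_\delta(A)=P_\delta(A)=d$, and $P^*_\gamma(A)$ is at least the right-hand side of \eqref{eq:two}. Part (1) gives equality. The right-hand side tends to infinity as $\gamma$ decreases to $\delta$. Since $P^*_\gamma(A)$ is non-increasing in $\gamma$, it is infinite for $\gamma\le\delta$.
\end{proof}

\subsection{Proofs of Theorems~\ref{th:all} and~\ref{th:allP}}\label{sec:lb2}

Let $T'_D$ and $K'_\gamma$ be defined as in \eqref{eq:T} and \eqref{eq:K}, with $c'_n$ in place of $c_n$. They satisfy \eqref{eq:TK} for the same reason. In the next construction, each level is placed as low as the constraints from all scales allow.

\begin{lemma}\label{lem:greedy}
Let $w$ be a profile and let $D\ge3$. There are $[0,1]$-valued matrices $M_D$ and $M'_D$ such that
\begin{enumerate}
\item $v_n(M_D)\le w_n$ for all $n$, and $p^*_D(M_D)\ge T_D(w)$;
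\item $p_n(M'_D)\le w_n$ for all $n$, and $p^*_D(M'_D)\ge T'_D(w)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\tau=T_D(w)$. If $\tau=0$, a zero matrix will do. Otherwise define, for integers $j\ge0$,
\[
h(j)=\max\left\{\sum_{i=1}^r2(\tau-w_{n_i})\ :\ \sum_{i=1}^rc_{n_i}\le j\right\}.
\]
The maximum is over finitely many tuples, including the empty one. So $h(0)=0$ and $h$ is non-decreasing. Appending $n$ to an optimal tuple shows that
\begin{equation}\label{eq:super}
h(j+c_n)-h(j)\ge2\tau-2w_n\qquad(n\ge2).
\end{equation}
By the definition of $\tau$, every tuple with $\sum_ic_{n_i}\le D-3$ satisfies $\sum_i(\tau-w_{n_i})\le w_1-\tau$. Therefore
\begin{equation}\label{eq:range}
h(D-3)+2\tau\le2w_1 .
\end{equation}

Let $M_D$ be the interval matrix of height $2\tau$ with levels
\[
\ell_1=0,\qquad \ell_i=h(i-2)\quad(2\le i\le D-1),\qquad \ell_D=h(D-3).
\]
By \eqref{eq:dualM}, $p^*_D(M_D)\ge\tau$. By \eqref{eq:range}, all entries lie in $[0,2w_1]\subseteq[0,1]$, so $v_1(M_D)=p_1(M_D)\le w_1$. For $n\ge2$, the levels are $(c_n,2\tau-2w_n)$-spread by \eqref{eq:super}. Lemma~\ref{lem:window}(a) with $\delta=w_n$ gives $V_{w_n}(M_D)<n$, that is, $v_n(M_D)\le w_n$.

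For $M'_D$, repeat the construction with $\tau=T'_D(w)$ and with $c'_n$ in place of $c_n$. The levels are then $(c'_n,2\tau-2w_n)$-spread, and Lemma~\ref{lem:window}(c) gives $p_n(M'_D)\le w_n$ for $n\ge2$.
\end{proof}

Let $C_n=2w_nB_n$. For $j\le n$ we have $v_j(C_n)=p_j(C_n)=w_n\le w_j$, and for $j>n$ both widths are $0$.

\begin{proof}[Proof of Theorem~\ref{th:all}(2)]
Glue the matrices $M_D$ for $D\ge3$ and $C_n$ for $n\ge1$. By Lemma~\ref{lem:glue} and \eqref{eq:invert}, the resulting matrix $A$ has $v(A)=w$ and $p^*_D(A)\ge T_D(w)$ for all $D\ge3$. Part (1) gives equality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:allP}]
The upper bound follows from Theorem~\ref{th:all}(1), the monotonicity of $T_D$ in the profile, and \eqref{eq:TK}. For the lower bound, glue the matrices $M'_D$ and $C_n$. The resulting matrix $A$ has $p(A)=w$ and $p^*_D(A)\ge T'_D(w)$ for all $D\ge3$. Hence $P^*_\gamma(A)\ge K'_\gamma(w)+2$, and it suffices to show that $K'_\gamma(w)\ge\lambda K_\gamma(w)$.

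We have $c_2'=c_2$, and for $n\ge3$,
\[
c_n-c'_n=2^{\lfloor n/2\rfloor}+2^{\lceil n/2\rceil-1}-2\ \le\ \tfrac32\cdot2^{n/2}-2\ \le\ \tfrac32\cdot2^{-n/2}c_n .
\]
So $c'_n/c_n\ge1-\frac32\cdot2^{-n/2}$ for all $n\ge2$. This bound is at least $5/8$ for $n\ge4$, and $c'_3/c_3=3/5$. Thus also $c'_n/c_n\ge3/5$ for all $n\ge2$.

We may assume that $K'_\gamma(w)$ is finite. An optimal tuple for it only contains entries $n$ with $w_n<\gamma$, since any other entry could be removed. By \eqref{eq:invert}, such entries satisfy $n\ge P_\gamma(A)+1$, and hence $c'_n\ge\lambda c_n$. The same tuple is feasible in \eqref{eq:K}, so $K'_\gamma(w)\ge\lambda K_\gamma(w)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:poly}]
By \eqref{eq:invert}, the hypothesis says that $p_n(A)\le w_n:=\min\{1/2,n^{-1/\alpha}\}$ for all $n$. Let $\gamma\le1/4$ and $u=\gamma^{-\alpha}$. By Theorem~\ref{th:allP}, it suffices to show that $K_\gamma(w)=\Theta(u2^u/\gamma)$. An optimal tuple in \eqref{eq:K} only has entries $n=u+s$ with $s>0$. For these,
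\[
\gamma-w_n=\gamma\big(1-(1+s/u)^{-1/\alpha}\big)\le\frac{\gamma s}{\alpha u}.
\]
Since $c_n\ge2^{n-2}$ and $2^s\ge s$, we get $c_n\ge(\gamma-w_n)\cdot\alpha u2^{u-2}/\gamma$. Summing over the tuple gives $K_\gamma(w)\ge(1/2-\gamma)\,\alpha u2^{u-2}/\gamma$.

Conversely, $n=\lceil u\rceil+1$ has $s\in[1,2)$, so $\gamma-w_n=\Theta(\gamma/u)$ and $c_n\le2^{u+2}$. A tuple of $O(u/\gamma)$ copies of this $n$ is feasible, which gives the matching upper bound.
\end{proof}

\begin{remark}\label{rem:notexact}
The factor $\lambda$ in Theorem~\ref{th:allP} cannot always be replaced by $1$. The reason is that every $[0,1]$-valued matrix satisfies the further inequality
\begin{equation}\label{eq:extra}
p_8^*\le(p_1+2p_2+p_3)/4 .
\end{equation}
To prove it, take a dual witness of size $8$ at scale $\gamma$, and assign to its rows, in order, the patterns
\[
000,\ 100,\ 010,\ 001,\ 011,\ 101,\ 110,\ 111 .
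\]
In position $j$, ones occur only in rows $\ge j+1$ and zeros only in rows $\le j+4$. Suppose that $t_{j+4}-t_{j+1}\le2(\gamma-p_3)$ for $j=1,2,3$. Then Lemma~\ref{lem:gap}(a) with $s_j=(t_{j+1}+t_{j+4})/2$ gives $P_{p_3}(A)\ge3$, contrary to \eqref{eq:invert}. So three consecutive gaps among the five between $t_2,\dots,t_7$ add up to more than $2(\gamma-p_3)$. The other two gaps each exceed $2(\gamma-p_2)$, by Lemma~\ref{lem:gap}(b). Lemma~\ref{lem:gap}(c) now gives $4\gamma<p_1+2p_2+p_3$, which proves \eqref{eq:extra}.

For $w=(1/2,1/5,0,0,\dots)$, the right-hand side of \eqref{eq:extra} is $9/40$, while $T_8(w)=1/4$. So for $9/40\le\gamma<1/4$, every $A$ with $p(A)=w$ has $P^*_\gamma(A)\le7<K_\gamma(w)+2$.
\end{remark}

\begin{thebibliography}{99}

\bibitem{AMMSW}
S.~Aiyer, Y.~Mansour, S.~Moran, H.~Shao, and T.~Waknine.
Scale-sensitive shattering: Learnability and evaluability at optimal scale.
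arXiv:2605.13684, 2026.

\bibitem{ABCH}
N.~Alon, S.~Ben-David, N.~Cesa-Bianchi, and D.~Haussler.
Scale-sensitive dimensions, uniform convergence, and learnability.
\emph{J. ACM}, 44(4):615--631, 1997.

\bibitem{Assouad}
P.~Assouad.
Densit\'e et dimension.
\emph{Ann. Inst. Fourier}, 33(3):233--282, 1983.

\bibitem{BCHL}
S.~Ben-David, N.~Cesa-Bianchi, D.~Haussler, and P.~M. Long.
Characterizations of learnability for classes of $\{0,\dots,n\}$-valued functions.
\emph{J. Comput. System Sci.}, 50(1):74--86, 1995.

\bibitem{CCHMY}
Z.~Chase, B.~Chornomaz, S.~Hanneke, S.~Moran, and A.~Yehudayoff.
Dual VC dimension obstructs sample compression by embeddings.
In \emph{Conference on Learning Theory}, PMLR 247, 2024.

\bibitem{HKS}
S.~Hanneke, A.~Kontorovich, and M.~Sadigurschi.
Sample compression for real-valued learners.
In \emph{Algorithmic Learning Theory}, pages 466--488, 2019.

\bibitem{KearnsSchapire}
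M.~J. Kearns and R.~E. Schapire.
Efficient distribution-free learning of probabilistic concepts.
\emph{J. Comput. System Sci.}, 48(3):464--497, 1994.

\bibitem{KS}
P.~Kleer and H.~Simon.
Primal and dual combinatorial dimensions.
arXiv:2108.10037, 2021. Journal version: \emph{Discrete Appl. Math.}, 327:185--196, 2023.

\bibitem{MY}
S.~Moran and A.~Yehudayoff.
Sample compression schemes for VC classes.
\emph{J. ACM}, 63(3):21:1--21:10, 2016.

\bibitem{Natarajan}
B.~K. Natarajan.
On learning sets and functions.
\emph{Machine Learning}, 4:67--97, 1989.

\bibitem{Pollard}
D.~Pollard.
\emph{Empirical Processes: Theory and Applications}.
NSF-CBMS Regional Conference Series in Probability and Statistics, 1990.

\end{thebibliography}

\appendix
\section{On the exact bound for unordered labels}\label{app:nat}

A finite set $J$ of columns is \emph{N-shattered} if there are two-element sets of labels $e_y$, for $y\in J$, such that every vector in $\prod_{y\in J}e_y$ is the restriction of a row. The supremum of the sizes of such sets is the Natarajan dimension $\ND(A)$ \cite{Natarajan}. The number $2^{d+1}-3$ governs its dual as well, but the dependence on $k$ becomes quadratic.

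\begin{theorem}
For $k,d\ge2$, the maximum of $\ND^*(A)$ over all $A:X\times Y\to[k]_0$ with $\ND(A)=d$ is $\binom{k+1}{2}(2^{d+1}-3)$.
\end{theorem}

\begin{proof}
Put $q=k+1\ge3$, $n=d+1\ge3$ and $c=c_n\ge5$.

\emph{Lower bound.} Take $c$ rows for each pair of labels. Take one column for each way of choosing, in every row, a label from that row's pair. Then $\ND^*(A)=\binom q2c$, and $\ND(A)\ge d$ because $c\ge2^d$.

Suppose that $n$ columns are N-shattered with pairs $e_1,\dots,e_n$. If the pairs are not all equal, then some three of them cover at least three labels, and so have distinct representatives by Hall's theorem. This is impossible, since each row takes only two values. If all pairs equal $e$, then the $c+1$ non-constant vectors in $e^n$ require $c+1$ rows with pair $e$, and there are only $c$. Hence $\ND(A)=d$.

\emph{Upper bound.} Let $D$ rows be N-shattered by $A^\top$, and regard their pairs as the edges of a multigraph on the $q$ labels. Call a pair $\{a,b\}$ \emph{heavy} if its multiplicity is at least $c+1$. Set aside $c+1$ edges of a heavy pair. The remaining edges cannot include two distinct edges of which one contains $a$ and the other contains $b$. Otherwise, assign the vectors $(a,\dots,a)$ and $(b,\dots,b)$ to these two rows, and the non-constant vectors in $\{a,b\}^n$ to the rows set aside. As the rows are N-shattered, there are $n$ columns on which they take exactly these vectors, so $\ND(A)\ge n$.

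It follows that a heavy pair has multiplicity at most $c+2$, and that one of its two labels has no neighbor outside the pair. Choose such a label for each of the $h$ heavy pairs. The chosen labels are distinct. The neighbor of a chosen label is not chosen, so $h\le q-1$. Deleting the chosen labels removes exactly the edges of the heavy pairs. Therefore
\[
D\le\binom{q-h}{2}c+h(c+2)\le\binom q2c ,
\]
where the last step uses $\binom q2-\binom{q-h}2=h(2q-h-1)/2\ge3h/2$ and $3c/2\ge c+2$.
\end{proof}

\end{document}
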